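# Tracking (Recently) Frequent Items on Every Tree: Tight Randomized Bounds for Small Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed to keep frequency estimates current at the root of a tree whose leaves observe data streams. A precision gradient divides the permitted error among the nodes of the tree. It has not been known how such a scheme compares with arbitrary protocols, which may use randomness and send messages in both directions. We determine the randomized cost up to a universal constant factor, for every tree and every assignment of costs to its links, when the error is small and the streams are long. For $n$ links, $N\ge(n/\epsilon)^2$ arrivals and error $\epsilon N$ with $\epsilon\le10^{-6}/\sqrt n$, the expected cost is $\Theta(\Psi\epsilon^{-1}\log N)$, where $\Psi$ is a max–min expression in the link costs. The input is fixed in advance, and each estimate must be correct with probability 0.9 at any given moment. A precision gradient with randomized rounding attains the bound. The lower bound holds even for a single item and messages of unlimited length. To our knowledge, a tight bound was previously known only for the star.

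In addition, for the same range of $\epsilon$, we determine the long-run cost under exponential decay, and show that the long-run load on every link can be made independent of the depth of the tree.

## 1 Introduction

Identifying frequent items is a basic task in network monitoring. Many deployments have two properties:

1. **Hierarchical communication.** Reports travel over a tree of relays, and some links are more expensive than others.
2. **Continuous answers.** A query may come at any moment, and the root must answer it from what it has already received.

For such hierarchies, Manjhi, Shkapenyuk, Dhamdhere and Olston [14] introduced the *precision gradient*, which gives each level a share of the error tolerance. They found the best gradient for their algorithm, which reports once per epoch. This leaves a more basic question. Must error be divided among the levels at all, or can feedback and randomness let a protocol pay for it only once? We show that for continuous answers it must be divided, and we find the optimal division on every tree.

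### 1.1 Problem Variants

Table 1 classifies the problem by network and by when answers are needed.

*Table 1: Problem variants.*

| | Star | Arbitrary tree |
|---|---|---|
| Answer computed once, or once per epoch | (1) | (2) |
| Answer kept current | (3) | (4) |

Variants (1) and (2) are addressed by precision gradients [13, 14], mergeable summaries [2] and sampling [8]. For Variant (3) with $m$ leaves, the deterministic cost is $\Theta(m\epsilon^{-1}\log N)$ [18]. The randomized cost is $\Theta(\sqrt m\,\epsilon^{-1}\log N)$ when $\epsilon\le1/\sqrt m$ [9]. Our subject is the randomized cost of Variant (4).

### 1.2 Unified Problem Statement

The network is a tree $\mathcal T$ with root $R$ and $n$ links. Its $m$ leaves are the *monitors*. A message on link $e$, in either direction, costs $\ell(e)\ge0$. We write $\|\ell\|=\sum_e\ell(e)$ and assume $\|\ell\|>0$. Unit costs measure total traffic. Charging only the links at $R$ measures the load on the root. An internal node that observes a stream is modeled by attaching a leaf at cost zero.

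Item occurrences arrive one at a time at the monitors. An arrival may trigger messages, which may trigger further messages. Messages are delivered in the order sent, and the exchange ends before the next arrival. Nodes act only on arrivals and messages.

Let $c(u)$ be the number of occurrences of item $u$ so far, and let $N=\sum_uc(u)$. The root maintains estimates $\hat c(u)$. For every fixed input, moment and item, we require

$$\Pr\big[\,|\hat c(u)-c(u)|\le\epsilon N\,\big]\ge0.9 .$$

This is the guarantee used in [9]. Our protocol sends messages of $O(1)$ words, where a word holds an item or a number. Our lower bound allows unlimited messages, unlimited memory and shared randomness.

### 1.3 Overview of this Paper

A *segment* is a path of links directed away from the root, and $\ell(P)$ is the total cost of segment $P$. For nonnegative masses $\nu$ on the monitors, $\nu(e)$ is the mass below link $e$, and $\nu(P)$ is the mass below the top link of $P$. Define

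$$\Phi(\nu)=\min_{\mathcal P}\sum_{P\in\mathcal P}\big(\ell(P)\,\nu(P)\big)^{2/3},\qquad \Psi=\max_\nu\,\Phi(\nu)^{3/2}.$$

The minimum is over partitions $\mathcal P$ of the links into segments. The maximum is over probability vectors.

**Theorem 1.** *For every tree with $n$ links and all nonnegative link costs, the following hold with universal constants.*

*(a) If $\epsilon\le1/\sqrt n$, some protocol has expected cost $O(\Psi\epsilon^{-1}\log N)$ on every input of $N\ge2$ arrivals.*

*(b) If $\epsilon\le10^{-6}/\sqrt n$ and $N\ge(n/\epsilon)^2$, every protocol has expected cost $\Omega(\Psi\epsilon^{-1}\log N)$ on some input of at most $N$ occurrences of a single item.*

We have not optimized the constants.

As an example, take a quadtree of height $h$ over $m=4^h$ sensors in the plane, with link costs doubling at each level toward the root. The links of any one level have $\Psi=\Theta(\sqrt m)$, so adding the bounds for the separate levels gives $h\sqrt m$. The true value is $\Psi=\Theta(h^{3/2}\sqrt m)$. The extra $\sqrt h$ is the price of dividing the error among the levels, and no protocol avoids it.

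**The protocol (Section 2).** Counts are rounded at random to packets as they move up the tree. Rounding errors add in variance, which leads to the exponent $2/3$.

**The lower bound (Section 3).** This is the main part of the paper. We construct an input in which the same arrivals are unpredictable at every level of the tree at once, with faster fluctuations nearer the root. We then show that a cheap protocol behaves like a decision tree that leaves most of these fluctuations unread.

**Remainder of paper.** Section 4 evaluates $\Psi$ and treats frequent-item sets, time decay and maximum link load. Section 5 discusses related work, and Section 6 summarizes.

## 2 Tracking Frequent Items with a Randomized Gradient

In this section arrivals may carry arbitrary positive weights, and $c(u)$ and $N$ denote total weights.

### 2.1 Setting the Precision Gradient

A *gradient* consists of a partition $\mathcal P$ into segments and a tolerance $t_P>0$ for each segment of positive cost, with $\sum_Pt_P^2\le1$. The *price* of monitor $y$ is

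$$\pi(y)=\sum_P\ell(P)/t_P,$$

summed over the segments of positive cost that meet the path from $y$ to $R$.

**Lemma 1.** *(a) $\|\ell\|\le\sqrt n\,\Psi$. (b) There is a distribution on at most $m+1$ gradients under which $\mathbb E\,\pi(y)\le2\Psi$ for every monitor $y$.*

**Proof.** (a) For each link $e$, put mass $\ell(e)/\|\ell\|$ on some monitor below $e$. Then $\nu(P)\ge\ell(P)/\|\ell\|$ for every segment. A partition has at most $n$ segments, so convexity gives

$$\sum_P(\ell(P)\nu(P))^{2/3}\ge\|\ell\|^{-2/3}\sum_P\ell(P)^{4/3}\ge(\|\ell\|/\sqrt n)^{2/3}.$$

(b) For any probability vector $\nu$ we have $\sum_y\nu(y)\pi(y)=\sum_P\ell(P)\nu(P)/t_P$. Take the best partition for $\nu$, and take $t_P$ proportional to $(\ell(P)\nu(P))^{1/3}$, perturbed slightly if some of these numbers vanish. The sum is then as close to $\Phi(\nu)^{3/2}$ as we wish, so it can be made less than $2\Psi$.

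Suppose the convex hull of the price vectors missed the open set $\{z:z_y<2\Psi\text{ for all }y\}$. A separating hyperplane would give a probability vector $\nu$ with $\sum_y\nu(y)\pi(y)\ge2\Psi$ for every gradient, a contradiction. Carathéodory's theorem bounds the number of gradients. ∎

### 2.2 Rounding Along a Segment

Traffic may enter a segment at many nodes. Rounding it to full-size packets at each of them would add too much variance, so we round in stages.

Fix a gradient and a scale $\eta>0$. A segment of cost zero simply relays messages. Let $P$ have positive cost. The lower endpoint of each link of $P$ has a *position* in $[0,\ell(P)]$, namely the cost of the path from it to the top of $P$.

For $i=0,1,\dots,i_0$, divide $[0,\ell(P)]$ into $2^i$ equal intervals, nested as $i$ grows. Choose $i_0$ so that distinct positions lie in distinct intervals of stage $i_0$. Each stage-$i$ interval that contains a position receives a *station* with packet size

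$$\tau=\eta\,t_P\,(2/3)^i .$$

The station is located at the highest node whose position lies in the interval.

Traffic entering $P$ goes, at cost zero, to the stage-$i_0$ station for its position. A stage-$i$ station sends to the stage-$(i-1)$ station of the enclosing interval. The stage-0 station sends to the top of $P$, where the traffic enters the next segment or reaches $R$. All of these routes lead upward, and a message from a stage-$i$ station costs at most $2^{1-i}\ell(P)$.

**Lemma 2.** *Summed over all stations, $\sum\tau^2\le9\eta^2$ and $\sum\tau\le18\eta\sqrt n$. Summed over the stations on the route from monitor $y$, $\sum(\text{cost of a message})/\tau\le8\pi(y)/\eta$.*

**Proof.** A segment with $|P|$ links has at most $\min(2^i,|P|)\le2^{i/2}\sqrt{|P|}$ stations at stage $i$. The first claim follows from $\sum_i(8/9)^i=9$. The second follows from $\sum_i(2\sqrt2/3)^i<18$ and $\sum_Pt_P\sqrt{|P|}\le\sqrt n$. The third follows from $2\sum_i(3/4)^i=8$. ∎

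### 2.3 The Protocol

> **Algorithm 1: Round and forward** (executed by a station with packet size $\tau$, restarted in each phase)
>
> 1. For each item $u$, use an independent offset $o(u)$, uniform in $[0,\tau)$.
> 2. Maintain the total weight $x(u)$ received for $u$.
> 3. When $\lfloor(x(u)+o(u))/\tau\rfloor$ increases, send that many new packets of weight $\tau$ for $u$, in one message.

Monitors also feed a copy of every arrival to a *control item*, whose offsets are all zero.

> **Algorithm 2: Manage phases** (executed at $R$)
>
> 1. The first arrival is sent directly to $R$. Draw a gradient as in Lemma 1(b) and announce it.
> 2. Poll the tree for the exact total weight $Z$, and broadcast $Z$. This starts a phase with $\eta=\epsilon Z/36$.
> 3. When the control weight received in this phase reaches $Z$, finish processing the current arrival and go to Step 2.
> 4. At all times, $\hat c(u)$ is the total weight received for $u$ since the beginning.

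**Lemma 3.** *Let $\epsilon\le1/\sqrt n$. At any fixed moment, $\hat c(u)$ is nonnegative and unbiased, with variance at most $\epsilon^2N^2/432$. If the first arrival has weight $w_1$, the expected cost is $O(\Psi\epsilon^{-1}(1+\log(N/w_1)))$.*

**Proof.** Fix the gradient. The phases are then determined by the input. Each completed phase at least doubles the total weight. By Lemma 2, the stations hold back less than $18\eta\sqrt n\le Z/2$ of control weight. Hence the total weight is less than $5Z/2$ before the final arrival of a phase.

*Accuracy.* The error $\hat c(u)-c(u)$ is the sum, over phases and stations, of the weight sent minus the weight received. Order the stations so that each comes after those that feed it. Given the earlier offsets, each term has mean zero and variance at most $\tau^2/4$. A phase therefore contributes variance at most $9\eta^2/4=\epsilon^2Z^2/576$. The values $Z^2$ sum to at most $4N^2/3$.

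*Cost.* Consider a phase up to, but excluding, its final arrival. The expected number of packets sent by a station is the weight of the arrivals routed through it, divided by $\tau$. The number of control packets is at most the same quantity. Let arrival $j$ have weight $w_j$ and monitor $y_j$, and let it bring the total weight to $N_j$. By Lemma 2, the expected cost is covered by charging it

$$\frac{16\,\pi(y_j)\,w_j}{\eta}\le\frac{1440\,\pi(y_j)\,w_j}{\epsilon N_j}.$$

Now average over the gradient and use $\sum_{j\ge2}w_j/N_j\le\ln(N/w_1)$.

The final arrival of a phase and the following poll send $O(1)$ messages per link. They cost $O(\|\ell\|)$, which is $O(\Psi/\epsilon)$ by Lemma 1(a). There are at most $1+\log_2(N/w_1)$ phases. ∎

Theorem 1(a) follows by Chebyshev's inequality.

## 3 A Matching Lower Bound

Throughout this section there is one item, and $\epsilon\le10^{-6}/\sqrt n$.

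### 3.1 Bands

Let $\nu$ have total mass $|\nu|\le1$. A link has *class* $k$ if $2^{-k-1}<\nu(e)\le2^{-k}$. At most one child of a link shares its class. So the links of positive mass split into maximal segments of constant class, which we call *bands*.

For a band $Q$ of class $k$, put

$$x_Q=2^{-k},\qquad a_Q=(\ell(Q)x_Q)^{2/3},\qquad\theta_Q=\sqrt{a_Q}/x_Q,\qquad A(\nu)=\sum_Qa_Q .$$

The bands, together with single links of mass zero, form a partition into segments. Hence $\Phi(\nu)\le A(\nu)$.

A band $Q'\ne Q$ is *above* $Q$ if it meets the path from $Q$ to $R$. That path meets at most one band of each class. Distinct bands of the same class have disjoint sets of monitors below them. Consequently, summing over the bands $Q$ below $Q'$ whose class exceeds that of $Q'$ by $g$, we have $\sum x_Q\le2x_{Q'}$, and so

$$\sum x_Q^2\le2^{1-g}x_{Q'}^2. \tag{1}$$

**Lemma 4.** *There are masses $\nu$ with $|\nu|\le1$, and a family $\mathcal Q$ of bands of positive cost, such that with $B=\sum_{Q\in\mathcal Q}a_Q$:*

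- **P1:** $B\ge\Psi^{2/3}/98$.
- **P2:** *The classes of the bands in $\mathcal Q$ are congruent modulo 24.*
- **P3:** *If $Q,Q'\in\mathcal Q$ and $Q'$ is above $Q$, then $\theta_{Q'}\le\theta_Q/4$.*
- **P4:** $\theta_Q\le56\sqrt{nB}$ *for all $Q\in\mathcal Q$.*

The proof is in Appendix A. For the rest of this section, "band" means a member of $\mathcal Q$. Let $Y_Q$ be the set of monitors below the *lowest* link of $Q$. Its mass $w_Q=\nu(Y_Q)$ lies in $(x_Q/2,x_Q]$.

### 3.2 Worst-Case Input

The input is a sequence of independent *periods*. A period has a parameter $L\ge n/\epsilon$ that is a power of two. We order its arrivals using an auxiliary time $t\in[0,L]$.

Put $\lambda=6000\,\epsilon L/\sqrt B$, and let $T_Q$ be the largest power of two not exceeding $\lambda\theta_Q$. Negative exponents are allowed. By P4, $T_Q\le L$. By P3, $T_{Q'}\le T_Q/4$ whenever $Q'$ is above $Q$.

Define $\tau_Q=w_QT_Q$ and $V=\sum_Q\tau_Q^2$. Since $\lambda\sqrt{a_Q}/4<\tau_Q\le\lambda\sqrt{a_Q}$,

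$$V>\lambda^2B/16=(1500\,\epsilon L)^2,\qquad\tau_Q^2T_Q\le\lambda^3\ell(Q). \tag{2}$$

For each band $Q$, cut $[0,L)$ into *windows* of length $T_Q$, and give each window an independent uniform sign. Let $g_Q(t)$ equal that sign in the first half of the window, and its negative in the second half. Define

$$F_y(t)=\nu(y)\int_0^t\prod_{Q:\,y\in Y_Q}\big(1+g_Q(s)\big)\,ds .$$

Monitor $y$ receives an arrival each time $F_y$ first reaches a positive integer. Simultaneous arrivals are ordered by a fixed order on the monitors. Thus, in each window of $Q$, the traffic of $Y_Q$ is confined to a random half of the window.

For a given $t$, the window of $Q$ containing $t$ is called *current*. Let $\xi_Q$ be its sign and $s_Q$ its start. Let $h_Q$ be the distance from $t$ to its nearer endpoint.

**Lemma 5.** *We have $F_y(L)=\nu(y)L$. For each fixed $t$,*

$$\sum_yF_y(t)=|\nu|\,t+\sum_Q\xi_Qh_Qw_Q+\rho,\qquad\text{where }\mathbb E\rho^2\le2^{-22}V .$$

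**Proof.** The bands with $y\in Y_Q$ form a chain. Over this chain,

$$\prod_Q(1+g_Q)=1+\sum_Qg_Q\prod_{Q''\text{ below }Q}(1+g_{Q''}).$$

The factors from bands below $Q$ are constant on each window of $Q$. The integral of $g_Q$ is zero over a full window, and is $\xi_Qh_Q$ from $s_Q$ to $t$. This proves the first claim. It also gives $\sum_yF_y(t)=|\nu|t+\sum_Q\xi_Qh_QW_Q$, where

$$W_Q=\sum_{y\in Y_Q}\nu(y)\prod_{Q''\text{ below }Q,\ y\in Y_{Q''}}\big(1+g_{Q''}(t)\big).$$

The values $g_{Q''}(t)$ are independent uniform signs, so $\mathbb EW_Q=w_Q$. Moreover,

$$\operatorname{Var}W_Q=\sum_{y,y'\in Y_Q}\nu(y)\nu(y')\big(2^{b(y,y')}-1\big),$$

where $b(y,y')$ counts the bands $Q''$ below $Q$ with $y,y'\in Y_{Q''}$. Write $2^b-1=\sum_{i=1}^b2^{i-1}$, and assign the $i$-th term to the $i$-th highest of these bands. By P2, the class of that band exceeds the class of $Q$ by $24j$ for some $j\ge i$. Inequality (1) now gives

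$$\operatorname{Var}W_Q\le\sum_{j\ge1}2^{j-1}\,2^{1-24j}x_Q^2\le2^{-22}x_Q^2\le2^{-20}w_Q^2 .$$

The terms of $\rho=\sum_Q\xi_Qh_Q(W_Q-w_Q)$ are orthogonal. Indeed, among two distinct bands, one is not below the other, and its sign occurs exactly once in the product of their terms. Finally, $h_Q\le T_Q/2$. ∎

### 3.3 What the Root Can Learn

Fix a protocol and a period. For each band $Q$, let $e_Q$ be a link of $Q$ that carries the fewest messages in expectation during the period, and let $M_Q$ be that expectation. Bands share no links, so the expected cost $C$ of the period satisfies

$$C\ge\sum_Q\ell(Q)M_Q. \tag{3}$$

Choose $t$ uniformly in $[0,L)$, independently of everything else. The *background* consists of $t$, the protocol's random bits, the earlier input, and the signs of all windows that are not current. Given the background, the execution up to time $t$ depends only on the uniform vector $\xi=(\xi_Q)$.

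**Lemma 6.** *For each background there is a decision tree that reads coordinates of $\xi$ and determines the root's estimate at time $t$. Over the background and $\xi$, the probability that it reads $\xi_Q$ is at most $4T_QM_Q/L$.*

**Proof.** Label each message by the time of the arrival that triggered it, the monitor of that arrival, and the rank of the message in the resulting exchange. Order the labels lexicographically. A *contact* of $Q$ is a message on $e_Q$, in either direction, at a time in $(s_Q,t]$.

We use the following locality property. Flipping $\xi_Q$ changes only arrivals that occur in $Y_Q$ after time $s_Q$, and all these monitors are below $e_Q$. Therefore, as long as neither of the two executions has a contact of $Q$, all nodes outside the subtree below $e_Q$ take the same steps in both.

*The decision tree.* The signs read so far define a subcube $K$. Consider all contacts of unread bands in all executions $\xi\in K$. If there are none, stop. Otherwise, choose a contact with the smallest label, and read the sign of its band.

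When the tree stops, locality shows that flipping any unread sign leaves the root's state unchanged. So the root's estimate is constant on $K$.

*The probability of a read.* Suppose the tree reads $\xi_Q$ at subcube $K$ because of a contact at time $s$ in an execution $\xi^*\in K$. Call a band $Q'$ *active* if $s_{Q'}<s$. Let $j$ be the number of active bands above $Q$.

We claim that the same contact occurs in every $\xi\in K$ that agrees with $\xi^*$ on $Q$ and on these $j$ bands. To see this, flip the sign of any other unread band $Q''$.

- If $Q''$ is not active, the execution through time $s$ is unchanged.
- If $Q''$ is active, then it is not above $Q$, so $e_Q$ lies outside the subtree below $e_{Q''}$. By minimality of the label, neither execution has an earlier contact of $Q''$. The exchange containing our contact has therefore stayed outside that subtree so far. By locality, it proceeds identically up to and including the contact.

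The new execution is again in $K$ and has the same minimal contact, so we may flip the other signs one at a time. This proves the claim. Conditional on reaching $K$, the contact thus occurs in the actual execution with probability at least $2^{-j-1}$.

The bands above $Q$ form a chain whose window lengths shrink by a factor of at least four at each step. Among $Q$ and the $j$ active bands above it, one therefore has window length at most $4^{-j}T_Q$. Its current window contains both $s$ and $t$, so $t-s<4^{-j}T_Q$.

Let $E_j$ be the event that $e_Q$ carries a message of this period at a time in $(t-4^{-j}T_Q,\,t]$. The subcubes at which $\xi_Q$ is read are disjoint. Hence

$$\Pr[\xi_Q\text{ is read}]\le\sum_{j\ge0}2^{j+1}\Pr[E_j].$$

Since $t$ is uniform and independent of the execution, $\Pr[E_j]\le4^{-j}T_QM_Q/L$. Summing over $j$ completes the proof. ∎

### 3.4 The Cost of a Period

**Lemma 7.** *If the count at the start of a period is a fixed number $N_0\le L$, then every correct protocol has expected cost $\Omega(\Psi/\epsilon)$ during that period.*

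**Proof.** By Lemma 6, (2) and (3),

$$\mathbb E\sum_{Q\text{ read}}\tau_Q^2\le\frac4L\sum_Q\tau_Q^2T_QM_Q\le\frac{4\lambda^3C}{L}.$$

Suppose the right side is at most $V/20$. We derive a contradiction.

Call a band *good* if it is unread and $h_Q\ge T_Q/40$. The second condition fails with probability $1/20$. So the expected sum of $\tau_Q^2$ over the bands that are not good is at most $V/10$. By Markov's inequality, with probability at least $4/5$ the good bands have $\sum\tau_Q^2\ge V/2$.

Condition on a background and a leaf of the decision tree for which this holds. The root's estimate $f$ is now fixed, and the unread signs are independent and uniform. The variable

$$X=N_0+|\nu|t+\sum_Q\xi_Qh_Qw_Q-f$$

is a constant plus a weighted sum of these signs. Therefore $\mathbb EX^2\ge V/3200$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives

$$\Pr\big[X^2\ge\mathbb EX^2/16\big]\ge(15/16)^2/3 .$$

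Removing the conditioning, $|X|\ge\sqrt V/227$ with probability more than $0.23$. By Lemma 5 and Chebyshev's inequality, $|\rho|>\sqrt V/500$ with probability less than $0.06$.

The true count at time $t$ is $N_0+\sum_y\lfloor F_y(t)\rfloor$. It is at most $2L$, and rounding down changes the sum by less than $m\le\epsilon L$. So with probability more than $0.17$ the root's error is at least

$$\sqrt V/227-\sqrt V/500-\epsilon L>2\epsilon L,$$

where we used (2). Correctness, averaged over the input and $t$, bounds this probability by $0.1$. This is the contradiction.

It follows from (2) and P1 that

$$C>\frac{VL}{80\lambda^3}>\frac{BL}{1280\,\lambda}=\frac{B^{3/2}}{1280\cdot6000\,\epsilon}=\Omega(\Psi/\epsilon).\qquad∎$$

**Proof of Theorem 1(b).** Use one period for each power of two $L$ between $n/\epsilon$ and $N/2$, in increasing order. By Lemma 5, a period has a fixed number of arrivals, at most $L$. Hence $N_0\le L$ in every period, and there are at most $N$ arrivals in all. Since $N\ge(n/\epsilon)^2$, there are $\Omega(\log N)$ periods. Sum Lemma 7 over them. Some input in the support of the distribution has at least the average expected cost. ∎

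## 4 Consequences

### 4.1 Particular Hierarchies

Here we again use all the bands of $\nu$. They give a convenient way to evaluate $\Psi$, because

$$\Phi(\nu)\le A(\nu)\le5\,\Phi(\nu). \tag{4}$$

For the second inequality, take any partition $\mathcal P$. Subadditivity gives $a_Q\le\sum_P(\ell(P\cap Q)x_Q)^{2/3}$. The bands meeting a segment $P$ have distinct classes and satisfy $x_Q<2\nu(P)$. So their values $x_Q^{2/3}$ sum to at most $5\nu(P)^{2/3}$.

Consider a complete hierarchy with fanout $d\ge2$ and height $h$, in which each of the $d^i$ links into level $i$ costs $c_i$. Then

$$\Psi=\Theta\Big(\Big(\sum_{i=1}^h(c_i^2d^i)^{1/3}\Big)^{3/2}\Big).$$

For the upper bound, partition into single links and use concavity. For the lower bound, apply (4) to the uniform $\nu$, whose bands are single links.

For a general tree, class $k$ has fewer than $2^{k+1}$ bands. If their total cost is $C_k$, Hölder's inequality gives

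$$A(\nu)\le\sum_{k\ge0}(2^{1-k}C_k^2)^{1/3}. \tag{5}$$

Since $C_k\le\|\ell\|$, we always have $\Psi\le16\|\ell\|$. With unit costs and height $h$, we have $C_k\le\min(n,2^{k+1}h)$. The sum in (5) then decays geometrically on both sides of $2^k=n/h$, giving $\Psi=O(\sqrt{nh})$.

*Table 2: Values of $\Psi$.*

| Network and objective | $\Psi$ |
|---|---|
| Complete hierarchy, including the star; total traffic | $\Theta(\sqrt m)$ |
| Complete hierarchy; load on the root | $\Theta(\sqrt d)$ |
| Quadtree with $c_i=2^{h-i}$ | $\Theta(\sqrt m\,\log^{3/2}m)$ |
| Any tree of height $h$; total traffic | $O(\sqrt{nh})$ |

### 4.2 Finding All Frequent Items

**Corollary 1.** *Let $\epsilon\le1/\sqrt n$, $\epsilon\le s\le1$ and $0<\delta\le1/2$. At $O(\log\frac1{\epsilon\delta})$ times the cost in Theorem 1(a), the following holds at any fixed moment with probability $1-\delta$. All estimates are within $\epsilon N/4$, every item with $c(u)>sN$ is reported, and no item with $c(u)<(s-\epsilon)N$ is reported.*

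**Proof.** Let $p_u$ be the probability that one copy of the protocol errs on $u$ by more than $\epsilon N/4$. By Lemma 3, $p_u\le1/27$. Estimates are nonnegative and unbiased, so Markov's inequality also gives $p_u\le4c(u)/(\epsilon N)$. Thus $\sum_up_u\le4/\epsilon$.

The median of $2k+1$ independent copies fails on $u$ with probability at most $2p_u(4/27)^k$. Take $k=O(\log\frac1{\epsilon\delta})$, and estimate $N$ by $\hat N$ in the same way. Report the items whose median estimate is at least $(s-\epsilon/2)\hat N$. ∎

### 4.3 Finding Recently Frequent Items

As in [14], let time be divided into epochs, and let all counts be multiplied by $\alpha\in[1/2,1)$ at each epoch boundary. The error tolerance is now $\epsilon$ times the decayed total. Nodes know the current epoch, and may also communicate at its boundaries. Let $H=\lceil1/\log_2(1/\alpha)\rceil$ be the half-life in epochs.

**Corollary 2.** *If $\epsilon\le1/\sqrt n$, then $N\ge2$ arrivals in $E$ epochs can be tracked at expected cost $O(\Psi\epsilon^{-1}(E/H+\log N))$. If $\epsilon\le10^{-6}/\sqrt n$, then every protocol has expected cost $\Omega(\Psi\epsilon^{-1}\lfloor E/H\rfloor)$ on some input with at most $2n/\epsilon$ arrivals per epoch.*

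**Proof.** For the upper bound, give an arrival in epoch $i$ the weight $\alpha^{-i}$, as in forward decay [6]. Apply Lemma 3, and rescale the estimates at the root.

For the lower bound, fix a power of two $L\in[n/\epsilon,2n/\epsilon)$, and place one period inside every $H$-th epoch. By induction, the decayed total at the start of each period is a fixed number at most $L$. Lemma 7 applies. ∎

For small $\epsilon$ and arrival rates bounded by any fixed number of at least $2n/\epsilon$ per epoch, the long-run cost is therefore $\Theta(\Psi/\epsilon)$ per half-life.

### 4.4 Minimizing Maximum Load on Any Link

The other objective studied in [14] is the load on the busiest link. The worst-case load of the gradient derived there grows linearly with the number of levels. In our setting, the long-run load does not depend on the shape of the tree.

**Corollary 3.** *For every tree and every $\epsilon\le1/\sqrt n$, there is a protocol for undecayed counts under which each link carries $O(\epsilon^{-1}\log N)+C(\mathcal T,\epsilon)$ words in expectation. The constant in the first term is universal, and the second term does not depend on $N$.*

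The proof is in Appendix B. The first term is optimal in the range of Theorem 1(b), since charging a single link gives $\Psi=1$.

## 5 Related Work

Precision gradients were introduced in [14]. Manjhi, Nath and Gibbons [13] set them to minimize total communication on irregular trees. Cormode et al. [5] and Jain et al. [10] allocate error within hierarchies for continuous queries. These papers optimize within particular families of algorithms. For answers computed once, Agarwal et al. [2] showed that frequency summaries can be merged with no dependence on depth. Huang et al. [8] obtained total communication $O(\sqrt{nh}/\epsilon)$ for quantiles by sampling.

The closest result to ours is that of Huang, Yi and Zhang [9]. It is the case of a star with unit costs, and it has the same restriction on $\epsilon$ up to a constant. Our use of phases follows [9, 18]. The lower bounds in [9] and in Woodruff and Zhang [17] also rest on the fluctuation of a sum of independent bits held by the sites. What is new here is making the fluctuations of nested subtrees add, under two-way communication, without a loss that grows with the depth. Cohen, Shechner and Stemmer [4] study the star under adaptive inputs, which we do not consider.

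On general networks, Afek et al. [1] and Emek and Korman [7] give protocols for related problems of detecting a threshold crossing. Chattopadhyay, Radhakrishnan and Rudra [3] prove topology-dependent lower bounds for computations performed once.

Several of our tools are classical. Rounding with a random offset is systematic sampling [15]. Bands are a weighted form of heavy paths [16]. The input in Section 3.2 is a multiplicative cascade [11]. Appendix B uses multiplicative weights [12].

## 6 Summary

We determined the randomized cost of tracking item frequencies on every tree with arbitrary link costs, for small error, long streams and inputs fixed in advance. A precision gradient is optimal up to a constant factor. It divides the variance among segments of the tree, rounds at random, and uses feedback only once per doubling of the count. The same analysis gives the long-run cost under exponential decay and the long-run maximum link load.

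We have not addressed error tolerances above order $1/\sqrt n$, networks with cycles, or the memory used by the stations. We also do not know whether the logarithmic factor in Corollary 1 is necessary.

## References

[1] Y. Afek, B. Awerbuch, S. Plotkin, M. Saks. Local management of a global resource in a communication network. *J. ACM*, 1996.

[2] P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, K. Yi. Mergeable summaries. *PODS*, 2012.

[3] A. Chattopadhyay, J. Radhakrishnan, A. Rudra. Topology matters in communication. *FOCS*, 2014.

[4] E. Cohen, M. Shechner, U. Stemmer. A simple and robust protocol for distributed counting. arXiv:2509.05870, 2025.

[5] G. Cormode, M. Garofalakis, S. Muthukrishnan, R. Rastogi. Holistic aggregates in a networked world: distributed tracking of approximate quantiles. *SIGMOD*, 2005.

[6] G. Cormode, V. Shkapenyuk, D. Srivastava, B. Xu. Forward decay: a practical time decay model for streaming systems. *ICDE*, 2009.

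[7] Y. Emek, A. Korman. Efficient threshold detection in a distributed environment. *PODC*, 2010.

[8] Z. Huang, L. Wang, K. Yi, Y. Liu. Sampling based algorithms for quantile computation in sensor networks. *SIGMOD*, 2011.

[9] Z. Huang, K. Yi, Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. *PODS*, 2012.

[10] N. Jain, D. Kit, P. Mahajan, P. Yalagandula, M. Dahlin, Y. Zhang. STAR: self-tuning aggregation for scalable monitoring. *VLDB*, 2007.

[11] J.-P. Kahane, J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Advances in Mathematics*, 1976.

[12] N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

[13] A. Manjhi, S. Nath, P. Gibbons. Tributaries and deltas: efficient and robust aggregation in sensor network streams. *SIGMOD*, 2005.

[14] A. Manjhi, V. Shkapenyuk, K. Dhamdhere, C. Olston. Finding (recently) frequent items in distributed data streams. *ICDE*, 2005.

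[15] W. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.

[16] D. Sleator, R. Tarjan. A data structure for dynamic trees. *JCSS*, 1983.

[17] D. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. *STOC*, 2012.

[18] K. Yi, Q. Zhang. Optimal tracking of distributed heavy hitters and quantiles. *PODS*, 2009.

## A Proof of Lemma 4

Let $A^*$ be the supremum of $A(\nu)$ over all $\nu$ with $|\nu|\le1$. It is finite, and $A^*\ge\Psi^{2/3}$. Choose $\nu$ with $A:=A(\nu)\ge A^*/2$. Discard the bands of cost zero. We prune the rest in three steps.

**Step 1.** Call a band *slow* if $\theta_Q>8\sqrt{nA}$, that is, if $x_Q<\frac18\sqrt{a_Q/(nA)}$. There are at most $n$ bands, so by Cauchy–Schwarz the slow bands have $\sum x_Q\le1/8$.

Define $\nu'$ to be $8\nu$ on the monitors below the top link of some slow band, and zero elsewhere. Then $|\nu'|\le1$. The mass of every link of a slow band is multiplied by exactly 8. So each slow band $Q$ lies inside a band of $\nu'$ with parameter $8x_Q$. Two slow bands inside the same band of $\nu'$ would have the same class and lie on a common path to the root, so they would be equal. Therefore

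$$4\sum_{Q\text{ slow}}a_Q\le A(\nu')\le A^*\le2A .$$

Discard the slow bands. The remaining values $a_Q$ sum to at least $A/2$.

**Step 2.** Group the remaining bands by class modulo 24, and keep the group $\mathcal Q_0$ with the largest sum $B_0$ of the values $a_Q$. Then $B_0\ge A/48$.

**Step 3.** Discard $Q\in\mathcal Q_0$ if some $Q'\in\mathcal Q_0$ above it has $\theta_Q<4\theta_{Q'}$. In that case $a_Q=\theta_Q^2x_Q^2<16\,\theta_{Q'}^2x_Q^2$. By (1), the discarded values sum to at most

$$\sum_{Q'\in\mathcal Q_0}16\,\theta_{Q'}^2x_{Q'}^2\sum_{j\ge1}2^{1-24j}\le2^{-18}B_0 .$$

The surviving family $\mathcal Q$ satisfies P2 and P3, and $B\ge A/49\ge A^*/98$. This gives P1. Since no survivor is slow, $\theta_Q\le8\sqrt{nA}\le56\sqrt{nB}$, which is P4. ∎

## B Proof of Corollary 3

We run the protocol of Section 2 in *blocks* of $n$ phases, and choose artificial link costs for each block.

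**Choosing the costs.** The root keeps a weight $\omega_e$ for each link, initially 1. At the start of a block it sets $p_e=\omega_e/\sum_{e'}\omega_{e'}$ and $\ell(e)=\lceil np_e\rceil/n$. Then $\ell(e)\ge p_e>0$ and $\|\ell\|\le2$, so $\Psi\le32$ by (5). Only finitely many vectors $\ell$ can occur. The root draws a gradient for $\ell$ as in Lemma 1(b), and announces $\ell$ and the index of the gradient.

At the end of the block, each monitor $y$ reports $z_y=\lceil\sum1/Z\rceil$. The sum is over its arrivals in the block, and $Z$ is the value for the phase of the arrival. The announcements, reports and polls take $O(n)$ words per link per block. None of these choices depends on the offsets, so the accuracy analysis of Lemma 3 is unchanged.

**Load in one block.** For each monitor $y$ below $e$, one station sends the traffic of $y$ across $e$. Let $r_{y,e}$ be its ratio $\eta/\tau$, which depends only on $\ell$ and the gradient. Given the gradient, the expected number of station messages on $e$ in the block is at most

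$$X_e=\frac{72}{\epsilon}\sum_{y\text{ below }e}z_y\,r_{y,e}.$$

A phase has at most $5Z/2$ arrivals, so $z_y\le3n$. Since only finitely many gradients occur, $X_e\le W$ for some $W=W(\mathcal T,\epsilon)$. By Lemma 2,

$$\sum_ep_eX_e\le\sum_e\ell(e)X_e\le\frac{576}{\epsilon}\sum_yz_y\,\pi(y).$$

Suppose the block starts at count $Z_0$. Whichever gradient is drawn, the block contains only arrivals $j$ with $Z_0<j\le(7/2)^nZ_0$, and arrival $j$ has $1/Z\le7/(2j)$. By Lemma 1(b), conditional on the past,

$$\mathbb E\sum_yz_y\pi(y)\le2\Psi\big(m+\tfrac72\,n\ln\tfrac72\big)=O(n).$$

So $\mathbb E\sum_ep_eX_e=O(n/\epsilon)$ in each block.

**Summing over blocks.** After each block, the root multiplies $\omega_e$ by $1+X_e/W$. This multiplies the total weight by $1+\sum_ep_eX_e/W$. Using $2^x\le1+x\le e^x$ on $[0,1]$, we obtain for every link $e$, summing over completed blocks,

$$(\ln2)\sum_{\text{blocks}}X_e\le W\ln n+\sum_{\text{blocks}}\sum_{e'}p_{e'}X_{e'} .$$

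At most $(\log_2N)/n$ blocks are completed. An incomplete last block adds at most $O(W+n)$ words in expectation. Taking expectations proves the corollary. ∎
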